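\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\Lang}{\mathcal L}
\newcommand{\Lfin}{\mathcal L_{\mathrm{fin}}}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\pr}{\lesssim}
\newcommand{\dl}{\trianglelefteq}
\newcommand{\di}{\mathsf{di}}
\newcommand{\de}{\mathsf{de}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\bw}{\mathsf{bw}}
\newcommand{\bwdi}{\mathsf{bw\text{-}di}}
\newcommand{\bwc}{\mathsf{bw\text{-}c}}
\newcommand{\la}[1]{\preceq^{k\text{-}#1}}
\newcommand{\lar}[1]{\succeq^{k\text{-}#1}}
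\newcommand{\Split}{\mathit{Split}}

\title[What lookahead simulations can prove]{What quotienting, pruning and saturation by lookahead simulations can prove about B\"uchi automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Clemente and Mayr reduce nondeterministic B\"uchi automata (NBA), and test their inclusion, by quotienting, pruning and saturating w.r.t.\ lookahead simulations. We determine what these rules achieve when they may be applied in both directions, with any lookahead, and through automata of any size.

Call a run $N$-prompt if it accepts at least once in every $N$ steps. Two NBA can be transformed into each other iff for every $N$ there is an $M$ such that each word with an $N$-prompt run in one of them has an $M$-prompt run in the other. An inclusion can be proved iff it holds under finitary B\"uchi acceptance. In both cases lookahead $1$ suffices and the condition is PSPACE-complete. It follows that every true inclusion into a weak automaton is provable, while some universal NBA with $2m+1$ states and $m$ letters cannot be brought below $m$ states.

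One further rule, a case split on whether a set of states is seen infinitely often, gives completeness for language inclusion and equivalence. For inclusion into an $n$-state NBA, $\lceil\log_2 n\rceil+1$ splits suffice. This is optimal up to an additive constant if the alphabet may grow with $n$.
\end{abstract}

\maketitle

\section{Introduction}

Inclusion and minimization are PSPACE-hard for nondeterministic B\"uchi automata (NBA), so verification tools lean on polynomial-time rules based on simulation. Clemente and Mayr \cite{CM} developed a particularly rich collection of them. Their rules merge states, remove transitions and add transitions, guided by forward and backward simulations with lookahead. Further rules simplify one automaton relative to another for the purpose of testing inclusion.

These rules never add a state, so they can get stuck in a local minimum. Suppose we remove this obstacle by allowing every rule to be applied backwards as well. On finite words nothing else stands in the way, because forward and backward simulations link every automaton to its subset construction (cf.~\cite{LV}). For NBA, the rules of \cite{CM} handle acceptance in five ways: they match it directly, with a delay, or in the limit, they count it, or they ignore it. We ask \emph{which equivalences and inclusions all these rules generate together}.

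The rules we consider are listed in Definitions~\ref{def:red} and~\ref{def:proof}. They comprise all steps of the reduction algorithm Heavy-$k$ of \cite{CM}, saturation w.r.t.\ lookahead simulations, and the two simulation stages of the inclusion algorithm, with one necessary correction (Remark~\ref{rem:count}). We also allow the direct trace inclusions. We exclude the delayed, fair and counting trace inclusions and the fixed-word simulations, which the algorithms only approximate. We also exclude the optional variants of jumping that \cite{CM} only sketches or cites. Table~\ref{tab} summarizes the answers.

\subsection{Automata reduction.}
Let $\Lang_N(\A)$ be the set of words on which $\A$ has a run that accepts at least once in every $N$ steps. We write $\A\pr\B$ if for every $N$ there is an $M$ with $\Lang_N(\A)\subseteq\Lang_M(\B)$. This is a comparison of prompt automata \cite{AHK} in the style of regular cost functions \cite{Col}.

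We show that $\A$ can be transformed into $\B$ iff $\A\pr\B$ and $\B\pr\A$. Thus the rules preserve a quantitative invariant that is finer than the language, and they preserve nothing more. Ordinary simulations already generate all these transformations.

Earlier comparisons of this kind concern individual relations. Multipebble \cite{Ete} and buffered \cite{HLL} simulations are known to be weaker than language inclusion, and \cite{HLL} characterizes continuous buffered simulation topologically. A recent deductive system \cite{CKF} is complete for fair simulation. We know of no previous description of what arbitrary combinations of forward and backward rules generate on NBA.

\subsection{Language inclusion.}
Let $\Lfin(\A)=\bigcup_N\Lang_N(\A)$ be the language under finitary acceptance \cite{AH,CF}. We show that the inclusion of $\A$ in $\B$ is provable iff $\Lfin(\A)\subseteq\Lfin(\B)$. The gain over $\pr$ is due to a single rule, which removes transitions of $\A$ that are covered by transitions of $\B$. In \cite{CM} this rule is a preprocessing step. It turns out to prove inclusions that no combination of the other rules can prove.

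\subsection{Case splits.}
Kesten, Piterman and Pnueli \cite{KPP} showed that fair simulation becomes complete if the left automaton may be composed with an arbitrary automaton that does not constrain it, in the spirit of prophecy variables \cite{AL}. We show that, next to the rules above, one fixed four-state automaton of this kind is enough. It guesses whether a given set of states is seen infinitely often. The number of times it must be used for an inclusion into an $n$-state NBA is $\log_2 n\pm O(1)$ in the worst case, over unrestricted alphabets.

All these results concern the existence of derivations. The derivations we construct pass through exponentially large automata.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
rules & derivable exactly when & \\ \hline
reduction & $\A\pr\B$ and $\B\pr\A$ & Thm.~\ref{thm:red}\\
inclusion, without $\A,\B$-pruning & $\A\pr\B$ & Thm.~\ref{thm:incl}\\
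inclusion & $\Lfin(\A)\subseteq\Lfin(\B)$ & Thm.~\ref{thm:incl}\\ \hline
reduction, with splits & $\Lang(\A)=\Lang(\B)$ & Thm.~\ref{thm:upper}\\
inclusion, with splits & $\Lang(\A)\subseteq\Lang(\B)$ & Thm.~\ref{thm:upper}
\end{tabular}
\medskip
\caption{The power of the rules when steps may be reversed.}\label{tab}
\end{table}

\subsection*{Outline of the paper.}
Sec.~\ref{sec:prelim} fixes the rules. Sec.~\ref{sec:cut} gives a proof method for $\pr$, which Sec.~\ref{sec:sound} applies to each rule. Secs.~\ref{sec:red} and~\ref{sec:incl} contain the characterizations, and Sec.~\ref{sec:split} treats case splits.

\section{Preliminaries}\label{sec:prelim}

An NBA is a tuple $\A=(\Sigma,Q,I,F,\delta)$, and $\A[S]$ is $\A$ with initial states $S$. We identify isomorphic automata, and a state $p$ with the set $\{p\}$. The set of states reached from $S$ on a word $u$ is $\delta(S,u)$.

Let $p_0\go{\sigma_0}p_1\go{\sigma_1}\cdots$ be a trace. We write $u_t=\sigma_0\cdots\sigma_{t-1}$ and $u_{s,t}=\sigma_s\cdots\sigma_{t-1}$. The \emph{positions} of the trace are the indices of its transitions, so a trace with $m$ transitions has positions $0,\dots,m-1$. A position $i$ is a \emph{visit} if $p_i\in F$. The trace is \emph{initial} if $p_0\in I$, \emph{fair} if it has infinitely many visits, and a \emph{lasso} if it is ultimately periodic. The language $\Lang(\A)$ consists of the words with an initial fair trace. A state is \emph{dead} if it lies on no such trace. A transition is \emph{transient} if it lies on no cycle.

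A trace is \emph{$N$-prompt} if any $N$ consecutive positions include a visit. An $N$-prompt trace followed by an $M$-prompt one is $(N+M)$-prompt. Let $\Lang_N(\A)$ be the set of infinite words with an initial $N$-prompt trace. By K\"onig's Lemma, $w\in\Lang_N(\A)$ as soon as all prefixes of $w$ have such traces. We put
\[
\A\pr\B\iff\forall N\,\exists M.\ \Lang_N(\A)\subseteq\Lang_M(\B),
\qquad\qquad
\Lfin(\A)=\bigcup_N\Lang_N(\A).
\]
The preorder $\pr$ is called \emph{prompt inclusion}. It implies $\Lfin(\A)\subseteq\Lfin(\B)$. This in turn implies $\Lang(\A)\subseteq\Lang(\B)$, because $\Lang$ and $\Lfin$ contain the same ultimately periodic words.

\subsection{Relations on states}
A trace $q_0q_1\cdots$ \emph{dominates} a trace $p_0p_1\cdots$ on the same word if $p_i\in F$ implies $q_i\in F$ for all $i$, last state included. We use three trace inclusions.
\begin{itemize}
\item $p\subseteq^\di q$ if every finite trace from $p$ is dominated by a trace from $q$.
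\item $p\subseteq^\bwdi q$ if every initial trace ending in $p$ is dominated by an initial trace ending in $q$.
\item $p\subseteq^\bw q$ if $p\in\delta(I,u)$ implies $q\in\delta(I,u)$ for all $u$.
\end{itemize}

In a round of the \emph{$k$-lookahead game}, Spoiler shows $k$ consecutive transitions. Duplicator answers a non-empty prefix of them with transitions on the same letters, and the rest of Spoiler's move is discarded. In the direct game ($\di$) her trace must dominate his. In the delayed game ($\de$) each of his visits must be matched by one of hers at the same or a later position. In the fair game ($\f$) her trace must be fair if his is.

The backward games follow transitions in reverse, and Duplicator must be in an initial state whenever Spoiler is. For $\bw$ nothing more is required. For $\bwdi$ she must match accepting states in the same way. For the counting game $\bwc$ she must enter, in every round, at least as many accepting states as Spoiler does in the prefix she answers. In addition, the starting pair $(p,q)$ of the counting game must satisfy $p\in F\Rightarrow q\in F$.

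We write $\la x$ for the transitive closure of Duplicator's winning region. For $k=1$ this is ordinary simulation $\sqsubseteq^x$, with strict part $\sqsubset^x$. Relations between two automata are taken on their disjoint union.

Since pruning destroys completeness, we admit incomplete automata. Spoiler may show fewer than $k$ transitions if he reaches a deadlock. Duplicator loses if she cannot answer. If Spoiler cannot move, she wins unless she has already violated a condition that is checked step by step or round by round. On complete automata these conventions play no role.

Let $R$ be a preorder. In the \emph{$R$-jumping} fair game, Duplicator's steps have the form $q_i\mathrel R q_i'\go{\sigma_i}q_{i+1}$. Such a step counts as a visit if $q_i\mathrel R f\mathrel R q_i'$ for some $f\in F$.

\begin{remark}\label{rem:count}
The counting relation of \cite{CM} only compares the numbers of accepting states on two traces. Some further condition, like ours on the starting pair, is necessary. Consider the unary automaton with transitions $s\to s$ and $s\to f\to g$, where $s$ is initial and $f$ is accepting. Every initial trace ending in $f$ or $g$ contains exactly one accepting state, so counting alone permits a jump from $g$ to $f$. This yields a fair jumping trace, although the language is empty.
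\end{remark}

\subsection{The rules}
\emph{Pruning} w.r.t.\ $P(R_b,R_f)$ removes, in parallel, every transition $p\go\sigma r$ for which there is a transition $p'\go\sigma r'$ with $p\mathrel{R_b}p'$ and $r\mathrel{R_f}r'$. For $P_t(R_b,R_f)$ the second transition must be transient. For a preorder $R$, the automaton $\A^R$ is $\A$ with all transitions $p\go\sigma r$ such that $p\mathrel R p'\go\sigma r'\mathrel R r$ in $\A$ for some $p',r'$. \emph{Saturating} w.r.t.\ $R$ adds some or all of these transitions to $\A$.

\begin{definition}\label{def:red}
A \emph{reduction step} is one of the following, for any $k\ge1$.
\begin{enumerate}
\item[(D)] Remove some dead states.
\item[(Q)] Quotient by an equivalence contained in one of $\la\de$, $\subseteq^\di$, $\subseteq^\bwdi$.
\item[(S)] Saturate w.r.t.\ one of $\lar\de$, $\supseteq^\di$, $\subseteq^\bwdi$.
\item[(P)] Prune w.r.t.\ $P(\mathit{id},R_f)$, $P(R_b,\mathit{id})$, $P(R_b,\sqsubset^\di)$ or $P(\sqsubset^\bwdi,R_f)$. Here $R_f$ is contained in $\subseteq^\di$ and $R_b$ in $\subseteq^\bwdi$, and in the first two cases they are strict partial orders.
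\item[(PT)] Prune w.r.t.\ $P_t(\mathit{id},R_f)$ for a strict partial order $R_f$ contained in $\la\f$.
\item[(ST)] Saturate w.r.t.\ $\lar\f$, provided that the new transitions are transient in the result.
\end{enumerate}
We write $\A\sim\B$ if a finite sequence of reduction steps and their inverses leads from $\A$ to $\B$.
\end{definition}

\begin{definition}\label{def:proof}
A \emph{step} on a pair $(\A,\B)$ is a reduction step on one component, or one of the following.
\begin{enumerate}
\item[(I1)] \emph{$\A,\B$-pruning}: remove transitions $p\go\sigma r$ of $\A$ for which $\B$ has a transition $p'\go\sigma r'$ with $p\subseteq^\bw p'$ and $r\la\f r'$.
\item[(I2)] Remove the states of $\B$ that do not occur in the reachable part of $\A\times\B$.
\end{enumerate}
The pair is \emph{provable} if a finite sequence of steps and their inverses leads to a pair that passes one of these tests.
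\begin{enumerate}
\item[(T1)] Every initial state of $\A$ is related to an initial state of $\B$ by $\la\f$, or by $R$-jumping $k$-lookahead fair simulation, where $R$ is $\subseteq^\bwdi$ or $\la\bwc$ on $\B$.
\item[(T2)] Every accepting state of $\A$ is related to an accepting state of $\B$ by $\subseteq^\bwdi$.
\end{enumerate}
\end{definition}

\section{Prompt inclusion as a simulation}\label{sec:cut}

Fix automata $\A$ and $\B$. For $S\subseteq Q_\B$, let $G(S,u)$ be the set of last states of those traces of $\B$ from $S$ on $u$ that have a visit. As in the breakpoint construction \cite{MH},
\begin{equation}\label{eq:G}
G(S,\varepsilon)=\emptyset,\qquad G(S,u\sigma)=\delta\bigl(G(S,u)\cup(\delta(S,u)\cap F_\B),\,\sigma\bigr).
\end{equation}

\begin{definition}
Let $\X\subseteq Q_\A\times2^{Q_\B}$ and $(p,S)\in\X$. A \emph{cut} of a trace $p_0p_1\cdots$ from $p$ is a time $t$ such that $(p_t,S')\in\X$ for some non-empty $S'\subseteq G(S,u_t)$. We call $\X$ a \emph{cut relation} if, for every $(p,S)\in\X$, every fair lasso from $p$ has a cut.
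\end{definition}

The next lemma adapts Boja\'nczyk's game for limitedness \cite{Boj}, which builds on \cite{CL}.

\begin{lemma}\label{lem:cut}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\A[p]\pr\B[S]$.
\item[(b)] The pair $(p,S)$ belongs to a cut relation.
\item[(c)] There is a $C$ such that every fair trace $\pi$ from $p$ has a trace $\rho$ from $S$ on the same word with a visit in every interval that contains $C$ visits of $\pi$.
\end{enumerate}
In this case, every fair trace from $p$ has a time $t$ with $G(S,u_t)\ne\emptyset$ and $\A[p_t]\pr\B[G(S,u_t)]$.
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). We show that the pairs satisfying (a) form a cut relation. Suppose that $(p,S)$ satisfies (a) and that some $N_0$-prompt lasso from $p$ has no cut. Then $\A[p_t]\not\pr\B[G(S,u_t)]$ for all $t$. Only finitely many pairs $(p_t,G(S,u_t))$ occur, so there is one $N$ with $\Lang_N(\A[p_t])\not\subseteq\Lang_M(\B[G(S,u_t)])$ for all $t$ and $M$.

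Choose $M$ with $\Lang_{N_0+N}(\A[p])\subseteq\Lang_M(\B[S])$, and choose $x\in\Lang_N(\A[p_M])\setminus\Lang_M(\B[G(S,u_M)])$. The word $u_Mx$ has an $M$-prompt trace from $S$. This trace has a visit before time $M$, so at time $M$ it is in $G(S,u_M)$. Its remainder contradicts the choice of $x$.

(b)$\Rightarrow$(c). Let $c=|Q_\A|\cdot4^{|Q_\B|}$, and let $\pi$ be fair. The triple $(p_t,\delta(S,u_t),G(S,u_t))$ determines whether $t$ is a cut. By \eqref{eq:G}, it and the next transition determine the next triple. If the triple repeated at two visits with no cut up to the second, then iterating the loop between them would give a fair lasso without a cut. Hence $\pi$ has a cut preceded by at most $c$ visits. Applied to the cut relation of the first part, this proves the last claim of the lemma.

Repeating the argument, we obtain times $0=t_0<t_1<\cdots$ and non-empty sets $S_0=S$ and $S_{j+1}\subseteq G(S_j,u_{t_j,t_{j+1}})$ such that $\pi$ has at most $c$ visits in each block $[t_j,t_{j+1})$. K\"onig's Lemma gives a trace $\rho$ from $S$ with a visit in every block. An interval without a visit of $\rho$ meets at most two blocks, so $C=2c+1$ works.

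(c)$\Rightarrow$(a). Take $M=CN$.
\end{proof}

\section{The rules preserve promptness}\label{sec:sound}

A single simulation is easy to handle. Quotienting and saturation are harder, because a trace of $\B^R$ may jump at every step, and so it combines unboundedly many lookahead strategies.

\subsection{Fair simulation}

\begin{lemma}\label{lem:fair}
Let $R$ be a preorder on $Q_\B$ and $R(q)=\{q'\mid q\mathrel Rq'\}$. If Duplicator wins the $R$-jumping $k$-lookahead fair game from $(p,q)$, then $\A[p]\pr\B^R[R(q)]$. In particular, $p\la\f q$ implies $\A[p]\pr\B[q]$.
\end{lemma}

\begin{proof}
We show that the pairs $(p,R(q))$ with $(p,q)$ winning form a cut relation between $\A$ and $\B^R$. Let Spoiler follow a fair lasso, and let $q_i\mathrel Rq_i'\go{\sigma_i}q_{i+1}$ be Duplicator's steps. Choose $f_i$ with $q_i\mathrel Rf_i\mathrel Rq_i'$, accepting if possible. For every $x\in R(q_t)$, the sequence $f_0\cdots f_{t-1}x$ is a trace of $\B^R$ from $R(q)$. Let $t$ be the end of a round after her first visit. Then $(p_t,q_t)$ is winning and $R(q_t)\subseteq G(R(q),u_t)$, so $t$ is a cut. The second claim follows with $R=\mathit{id}$ by transitivity of $\pr$.
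\end{proof}

\subsection{Forward jumps}

\begin{lemma}\label{lem:fw}
If $R$ is $\lar\de$ or $\supseteq^\di$, then $\B^R\pr\B$.
\end{lemma}

\begin{proof}
We use a form of delayed multipebble simulation \cite{Ete}. Let $\dl$ be the largest relation between states and non-empty sets of states of $\B$ such that $p\dl S$ implies:
\begin{enumerate}
\item[(i)] if $p\go\sigma p'$, then $p'\dl\delta(S,\sigma)$;
\item[(ii)] if $p\in F$, then every infinite trace from $p$ has a time $t$ with $p_t\dl G(S,u_t)$.
\end{enumerate}
By maximality, $\dl$ is preserved when $S$ is enlarged.

\emph{Step 1: a uniform bound.} Let $q\dl T$, and fix an infinite word and a time $t$. We claim:
\begin{quote}
$(\dagger)$ For all large $s$, every trace from $q$ on $u_s$ with a visit before $t$ ends in a state $q_s\dl G(T,u_s)$.
\end{quote}
Call a trace from $q$ on $u_s$ settled if $q_s\dl G(T,u_s)$. By (i) and \eqref{eq:G}, extensions of settled traces are settled. An infinite trace with a visit at $i$ has a settled prefix, since $q_i\dl\delta(T,u_i)$ by (i), and then (ii) applies. So $(\dagger)$ follows from K\"onig's Lemma.

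\emph{Step 2: transitivity.} If $p\dl S$ and $q\dl T$ for all $q\in S$, then $p\dl T$. Indeed, the relation formed by such pairs $(p,T)$ clearly satisfies (i). For (ii), take $t$ with $p_t\dl G(S,u_t)$, and take $s\ge t$ as in $(\dagger)$ for all $q\in S$. Put $S'=\delta(G(S,u_t),u_{t,s})$. Then $p_s\dl S'$, and $q'\dl G(T,u_s)$ for all $q'\in S'$.

\emph{Step 3: $q\mathrel Rp$ implies $p\dl q$.} For $\subseteq^\di$, consider the pairs $(p,S)$ such that every finite trace from $p$ is dominated by one from $S$. They satisfy (i), and (ii) with $t=1$.

For $\la\de$, by Step 2 it suffices to treat winning pairs of the delayed game. Consider all $(p',S)$ such that $p'\in\delta(p,u)$ and $S\supseteq\delta(q,u)$ for some winning $(p,q)$ and some $u$. These sets $S$ are non-empty, and (i) holds. For (ii), let Spoiler go from $p$ to $p'$ on $u$ and then follow the given trace. Duplicator has a visit at or after time $|u|$. At the end of a later round the pair of current states is winning again, and her state lies in the required set $G$.

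\emph{Step 4: $\dl$ is a cut relation between $\B^R$ and $\B$.} By Steps 2 and 3, (i) also holds for transitions $p\go\sigma p'$ of $\B^R$, with $\delta$ still taken in $\B$. Let $p\dl S$, and consider a fair trace of $\B^R$ from $p$ with a visit at $i$. Then $p_i\dl\delta(S,u_i)$. Apply $(\dagger)$ to this pair with $t=1$. For large $s$, all states $q'\in\delta(p_i,u_{i,s})$ satisfy $q'\dl G(S,u_s)$. Moreover $p_s\dl\delta(p_i,u_{i,s})$, since $p_i\dl p_i$. By Step 2, $p_s\dl G(S,u_s)$, so $s$ is a cut.

Since $p\dl I$ for all $p\in I$, Lemma~\ref{lem:cut} concludes the proof.
\end{proof}

\subsection{Backward jumps}

A jump along the counting relation rewrites the whole past of a trace and may shift every visit. After many jumps the visits may have drifted far apart. We therefore look for sets of states at which the past can be cut off.

\begin{lemma}\label{lem:bw}
If $R$ is $\subseteq^\bwdi$ or $\la\bwc$, then $\B^R\pr\B$.
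\end{lemma}

\begin{proof}
Let $n=|Q|$ and $K=nk$. A \emph{rewriting} of a finite trace $\pi$ is a trace $\rho$ on the same word, together with an injection from the visits of $\pi$ at positions $\ge K$ into the visits of $\rho$ that moves each of them by at most $K$. Call a set $S$ \emph{closed} if the following holds whenever a trace $\pi$ of $\B$ from $S$ ends in $p$ and $p\mathrel Rq$: we have $p\in F\Rightarrow q\in F$, and $\pi$ has a rewriting that starts in $S$ and ends in $q$.

The set $I$ is closed. For $\subseteq^\bwdi$ this is immediate. For a winning pair of the counting game, let Spoiler follow $\pi$ backwards. The rounds divide the positions into intervals of length at most $k$. Duplicator's trace is initial, and it has at least as many visits as $\pi$ on each interval, except possibly the one containing $0$. So visits at positions $\ge k$ are moved injectively by at most $k$. A pair in $\la\bwc$ needs at most $n$ such moves.

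It remains to show that $\{(p,S)\mid p\in S,\ S\text{ closed}\}$ is a cut relation between $\B^R$ and $\B$. Take such a pair and an $N$-prompt lasso of $\B^R$ from $p$, with $p_t\mathrel Rp_t'\go{\sigma_t}r_t\mathrel Rp_{t+1}$.

\emph{A trace of $\B$ with many visits.} We build traces $\rho_t$ of $\B$ from $S$ on $u_t$ that end in $p_t$. Start with $\rho_0=p$. To obtain $\rho_{t+1}$, rewrite $\rho_t$ to end in $p_t'$, append the transition to $r_t$, and rewrite the result to end in $p_{t+1}$. If $p_t\in F$, then $p_t'\in F$, so appending creates a new visit at position $t$.

Let $h=2nK+1$, $\ell=hN$ and $T=\ell+(2\ell+1)K$. At least $h$ visits are created at times in $[T-\ell,T)$. Each of them undergoes at most $2\ell$ rewritings, so it never moves below position $T-\ell-2\ell K=K$ and is never lost. Hence $\rho_T$ has at least $h$ visits, and one of them lies in $[nK,T-nK)$.

\emph{A new closed set.} For $0\le j\le n$, let $S_j$ be the set of last states of traces from $S$ on $u_T$ with a visit in $[jK,T-jK)$. Then
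\[ G(S,u_T)=S_0\supseteq S_1\supseteq\dots\supseteq S_n\ni p_T, \]
so $S_j=S_{j+1}$ for some $j<n$. We claim that this set is closed, which makes $T$ a cut.

Let $\pi$ lead from $S_{j+1}$ to a state $x$, and let $x\mathrel Ry$. Prefix $\pi$ with a trace from $S$ on $u_T$ that has a visit in $[(j+1)K,T-(j+1)K)$. Since $S$ is closed, $x\in F\Rightarrow y\in F$, and the combined trace has a rewriting $\rho$ from $S$ to $y$. The chosen visit moves into $[jK,T-jK)$, so $\rho$ is in $S_j$ at time $T$. Visits at positions $\ge T+K$ stay at positions $\ge T$. Thus the part of $\rho$ from time $T$ on is a rewriting of $\pi$ from $S_j$ to $y$.
\end{proof}

\subsection{Pruning}

The next lemma is implicit in the correctness proofs of \cite{CM}. We give a short argument that also covers incomplete automata.

\begin{lemma}\label{lem:prune}
If a step {\rm(P)} turns $\A$ into $\A'$, then $\Lang_N(\A')=\Lang_N(\A)$ for all $N$.
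\end{lemma}

\begin{proof}
It suffices to dominate each finite initial trace $\pi$ of $\A$ by an initial trace of $\A'$. Let $V_i$ be the set of $i$-th states of the initial traces of $\A$ that dominate $\pi$. Any trace on the same word through $V_0,V_1,\dots$ is initial and dominates $\pi$. From the definitions,
\[
p\in V_i,\ r\in V_{i+1},\ p\subseteq^\bwdi p'\go{\sigma_i}r'\supseteq^\di r
\quad\Longrightarrow\quad p'\in V_i,\ r'\in V_{i+1}.\tag{$*$}
\]

Consider $P(\mathit{id},R_f)$. Each $p\in V_i$ has a successor in $V_{i+1}$. By $(*)$, the transition to an $R_f$-maximal such successor is not pruned.

Consider $P(R_b,\sqsubset^\di)$. We show by induction that each state of $V_i$ is $\sqsubseteq^\di$-below a state of $V_i$ that $\A'$ reaches through $V_0,\dots,V_i$. Let $r$ be $\sqsubseteq^\di$-maximal in $V_{i+1}$, with predecessor $p\in V_i$. Let $p'\sqsupseteq^\di p$ be given by induction. There is a transition $p'\go{\sigma_i}r'\sqsupseteq^\di r$, and $r'\in V_{i+1}$ by $(*)$. If this transition were pruned, then $(*)$ would contradict the maximality of $r$.

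The other two cases are the mirror images, with induction starting from the last layer.
\end{proof}

\subsection{The invariants}

Put $\Delta(\A,\B)=\Lfin(\A)\setminus\Lfin(\B)$.

\begin{theorem}\label{thm:sound}\leavevmode
\begin{enumerate}
\item If $\A\sim\A'$, then $\A\pr\A'$ and $\A'\pr\A$.
\item Every step on a pair preserves $\Delta(\A,\B)$. Every step other than {\rm(I1)} also preserves whether $\A\pr\B$.
\item If $(\A,\B)$ passes {\rm(T1)} or {\rm(T2)}, then $\A\pr\B$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let one step turn $\A$ into $\A'$. The case (D) is clear, and (P) is Lemma~\ref{lem:prune}.

For (Q) and (S), clearly $\A\pr\A'$. By Lemmas~\ref{lem:fw} and~\ref{lem:bw} it remains to see that $\A'\pr\A^R$ for one of their relations $R$. For (S) this is trivial. For (Q), take an initial $N$-prompt trace of the quotient. Represent its first class by an initial state, and each later class by an accepting state if possible. This gives an initial $(N+1)$-prompt trace of $\A^R$.

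For (PT) we show $\A[p]\pr\A'[p]$ by induction on the number of states reachable from $p$ in $\A$. Let $q\go\sigma r$ be the first pruned transition of an $N$-prompt trace from $p$. As $R_f$ is a strict partial order, there is an unpruned transient transition $q\go\sigma r'$ with $r\la\f r'$. Since $q$ is not reachable from $r'$, Lemma~\ref{lem:fair} and induction give $\A[r]\pr\A[r']\pr\A'[r']$. So we can redirect the trace through $r'$, with a bound that depends only on $N$.

For (ST), let $p\go\sigma r$ be the last new transition of an $N$-prompt trace, where $p\lar\f p'\go\sigma r'\lar\f r$. Two uses of Lemma~\ref{lem:fair} replace the suffix from $p$ by an $M$-prompt trace of $\A$, where $M$ depends only on $N$. Each new transition occurs at most once in a trace, so boundedly many repetitions remove them all.

(2) For reduction steps use (1). A step (I2) keeps all initial traces of $\B$ on words that have an initial trace in $\A$. For (I1), suppose that a prompt initial trace of $\A$ on $w$ uses a removed transition $p\go\sigma r$. Then $\B$ can reach $p'$ on the same prefix, move to $r'$, and continue promptly by Lemma~\ref{lem:fair}. So $w\in\Lfin(\B)$.

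(3) For (T1), note that $R(q)\subseteq I_\B$ for $q\in I_\B$, and combine Lemmas~\ref{lem:fair} and~\ref{lem:bw}. For (T2), arbitrarily long prefixes of an initial $N$-prompt trace of $\A$ are dominated by initial traces of $\B$. Hence $\Lang_N(\A)\subseteq\Lang_N(\B)$.
\end{proof}

\section{Automata reduction}\label{sec:red}

We now prove the converse of Theorem~\ref{thm:sound}(1). The \emph{basic steps} are (D), (Q) w.r.t.\ $\sqsubseteq^\de$ or $\sqsubseteq^\bwdi$, and (ST) with $k=1$. In this section and the next, all transformations $\sim$ that we construct use only basic steps and their inverses.

A \emph{forward covering} is a surjection $h$ from the states of $\C$ onto those of $\A$ with $h^{-1}(F_\A)=F_\C$, $h(I_\C)=I_\A$ and $h(\delta_\C(x,\sigma))=\delta_\A(h(x),\sigma)$ for all $x,\sigma$. A \emph{backward covering} is defined in the same way with predecessors in place of successors, and with $h^{-1}(I_\A)=I_\C$. The kernel of $h$ is contained in $\sqsubseteq^\di$ or $\sqsubseteq^\bwdi$, respectively, and the quotient is $\A$. Hence $\C\sim\A$.

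We also use \emph{exchanges}. Suppose that two automata differ only in the transitions leaving a state $\iota$, which has no incoming transitions in either. Suppose that each $\sigma$-successor of $\iota$ in one of them is fairly simulated by a $\sigma$-successor in the other. Then the union of the two transition relations arises from each of them by (ST), so the automata are related by $\sim$.

An automaton is \emph{rooted} if it has a single initial state, its root, which is accepting and has no incoming transitions.

\begin{lemma}\label{lem:root}
Every automaton is $\sim$ to a rooted one of linear size. Two rooted automata whose roots fairly simulate each other are related by $\sim$.
\end{lemma}

\begin{proof}
If there is no initial state, add an isolated one, which is dead. Transfer the initial status of each initial state to a fresh copy with the same acceptance and outgoing transitions. This is a forward covering. Next add, as dead states, accepting copies of all original states, again with the same outgoing transitions. Each is fair simulation equivalent to its original, so by exchanges we may assume that all successors of initial states are accepting.

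Now a non-accepting initial state is delayed simulation equivalent to an accepting copy of itself. Add this copy as a dead state and merge the two. All initial states are then accepting and have no incoming transitions, so they can be merged w.r.t.\ $\sqsubseteq^\bwdi$.

For the second claim, add the non-root states of the second automaton to the first as dead states, exchange the transitions of the root, and remove the old non-root states.
\end{proof}

Let $\B$ be rooted, with root $\iota$. We first allow it to postpone its visits. The automaton $\B^\flat$ has states $Q\times\{0,1,2\}$, root $(\iota,2)$ and accepting states $Q\times\{2\}$. Its transitions are
\[ (q,i)\go\sigma(q',j)\quad\iff\quad q\go\sigma q'\ \text{ and }\ (j=0\text{ or }i=1\text{ or }q\in F). \]
Flag $1$ stores a visit and flag $2$ spends it.

The states of $\B^\sharp$ are the subsets of $Q\times\{0,1\}$, which are non-accepting, and the non-empty subsets of $Q\times\{2\}$, which are accepting. Its root is $\{(\iota,2)\}$. Let $T'$ be the set of $\sigma$-successors of $T$ in $\B^\flat$. Then $T$ has a \emph{waiting} $\sigma$-transition to $T'\cap(Q\times\{0,1\})$. It also has a \emph{spending} $\sigma$-transition to $T'\cap(Q\times\{2\})$ if this set is non-empty. We write $\overline T$ for the projection of $T$ to $Q$.

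\begin{lemma}\label{lem:sharp}
We have $\B\sim\B^\sharp$. Moreover, if $\A[p]\pr\B[S]$ and $S\subseteq\overline T$, then $p\sqsubseteq^\f T$.
\end{lemma}

\begin{proof}
The root of $\B^\flat$ fairly simulates $\iota$ by spending each visit at once. Conversely, $\iota$ fairly simulates it by projection, because two occurrences of flag $2$ at times $t<t'$ force a visit of $\B$ in $[t,t')$. So $\B\sim\B^\flat$ by Lemma~\ref{lem:root}.

Let $\C$ be the product of $\B^\flat$ and $\B^\sharp$, restricted to the pairs $(x,T)$ with $x\in T$. Such a pair is accepting iff $x$ is, or equivalently iff $T$ is. The first projection is a forward covering, because every successor of $x$ lies in a successor of $T$. The second projection is a backward covering of $\B^\sharp$ without its dead state $\emptyset$, because for $T\go\sigma T''$ every element of $T''$ has a predecessor in $T$. Hence $\B^\flat\sim\C\sim\B^\sharp$.

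For the second claim, Duplicator takes waiting transitions, which always exist, until Spoiler moves to a state $p_t$ with $G(S,u_t)\neq\emptyset$ and $\A[p_t]\pr\B[G(S,u_t)]$. She answers that move by spending. By \eqref{eq:G} and induction, after waiting on $u$ her set contains $G(S,u)\times\{1\}$, and its projection contains $\delta(S,u)$. So after spending it contains $G(S,u_t)\times\{2\}$, and she starts again with $G(S,u_t)$ in place of $S$. If Spoiler's trace is fair, then every such phase ends by Lemma~\ref{lem:cut}, and her trace is fair.
\end{proof}

\begin{theorem}\label{thm:red}
$\A\sim\B$ iff $\A\pr\B$ and $\B\pr\A$. If this holds and both automata have at most $n$ states, then basic steps and their inverses suffice, on automata with $2^{O(n)}$ states.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:sound}. For the other, that theorem and Lemma~\ref{lem:root} allow us to assume that both automata are rooted. Then $\A^\sharp\pr\A\pr\B$. By Lemma~\ref{lem:sharp}, the root of $\B^\sharp$ fairly simulates the root of $\A^\sharp$, and the converse holds by symmetry. Thus $\A\sim\A^\sharp\sim\B^\sharp\sim\B$.
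\end{proof}

The invariant can keep an automaton far from the minimum. Let $\U$ be the universal automaton with one state. Over the alphabet $\{1,\dots,m\}$, let $\B_m$ have an initial state $s$, further non-accepting states $x_1,\dots,x_m$, and accepting states $y_1,\dots,y_m$. On every letter, $s$ goes to itself and to every $x_i$. The states $x_i$ and $y_i$ go to $y_i$ on the letter $i$, and to $x_i$ on smaller letters.

Thus $\B_m$ guesses the largest letter that occurs infinitely often, and it is universal. A word is in $\Lfin(\B_m)$ iff this letter occurs with bounded gaps.

Borrowing a term from \cite{NW}, an \emph{$r$-flower} is a set $u\{v_1,\dots,v_r\}^\omega$, where the $v_i$ are non-empty words whose largest letters strictly increase with $i$. For $r\ge2$, no $r$-flower is contained in $\Lfin(\B_m)$, as the word $uv_2v_1v_2v_1^2v_2v_1^3\cdots$ shows.

\begin{corollary}\label{cor:big}
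The automaton $\B_m$ is universal and has $2m+1$ states, but every $\C\sim\B_m$ has at least $m$ states.
\end{corollary}

\begin{proof}
We have $\Lfin(\C)=\Lfin(\B_m)$. Since $\C$ accepts $i^\omega$, some reachable accepting state $f_i$ has a loop labelled by a power of $i$. If $f_i=f_j$ for some $i\ne j$, then $\Lfin(\C)$ would contain a $2$-flower.
\end{proof}

\section{Language inclusion}\label{sec:incl}

\subsection{Provable inclusions}

Finitary inclusion is prompt inclusion on loops, in the following sense.

\begin{lemma}\label{lem:local}
Let $\A$ have no dead states. Then $\Lfin(\A)\subseteq\Lfin(\B)$ iff the following holds for every word $u$, every $p\in\delta(I_\A,u)\cap F_\A$, and $S=\delta(I_\B,u)$.
\begin{quote}
$(\ddagger)$ For every $N$ there is an $M$ such that each word $v$ that labels an $N$-prompt loop at $p$ and satisfies $\delta(S,v)\subseteq S$ has an $M$-prompt trace from $S$.
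\end{quote}
\end{lemma}

\begin{proof}
Suppose that $(\ddagger)$ fails for $N$, with a witness $v_M$ for each $M$. If $S=\emptyset$, then the inclusion fails because $p$ is not dead. Otherwise the $v_M$ are non-empty, and $uv_1v_2\cdots\in\Lfin(\A)$. Every initial trace of $\B$ on this word is in $S$ at the start of each $v_M$, so it is not $M$-prompt for any $M$.

Conversely, take an initial $N$-prompt trace of $\A$ on $w$. Some pair $(p,S)$ with $p\in F_\A$ equals $(p_t,\delta(I_\B,u_t))$ at infinitely many times $t_0<t_1<\cdots$. By $(\ddagger)$ there is one $M$ such that all words $u_{t_0,t_j}$ have $M$-prompt traces from $S$. By K\"onig's Lemma, so does the suffix of $w$ from $t_0$. Hence $w\in\Lfin(\B)$.
\end{proof}

\begin{theorem}\label{thm:incl}
The pair $(\A,\B)$ is provable iff $\Lfin(\A)\subseteq\Lfin(\B)$. It is provable without $\A,\B$-pruning iff $\A\pr\B$. In both cases ordinary simulations suffice.
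\end{theorem}

\begin{proof}
Both conditions are necessary by Theorem~\ref{thm:sound}. For sufficiency, we may assume that $\A$ has no dead states and that $\B$ is rooted. Replace $\B$ by $\B^\sharp$. If $\A\pr\B$, then (T1) succeeds by Lemma~\ref{lem:sharp}.

Now assume only $\Lfin(\A)\subseteq\Lfin(\B)$. The waiting transitions of $\B^\sharp$ form a complete deterministic automaton. Its state $T$ after reading $u$ satisfies $\overline T=\delta(I_\B,u)$. Replace $\A$ by its product with this automaton, keeping the acceptance of $\A$. This is a forward covering. In the product, and in every automaton obtained from it by deletions, we have $(p,T)\sqsubseteq^\bw T$.

Apply (I1) and (D) as long as possible, and let $\A'$ be the result. If $\A'$ has no states, then (T1) holds vacuously. Suppose otherwise, and let $Z$ be a strongly connected component of $\A'$ that no transition leaves. Since no state is dead, $Z$ contains an accepting state $z=(p,T)$ on a cycle. Put $S=\overline T$.

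Every finite $N$-prompt trace from $z$ extends to an $(N+|Z|)$-prompt loop at $z$, and the word $v$ of that loop satisfies $\delta(S,v)=S$. Lemma~\ref{lem:local} and K\"onig's Lemma therefore give $\A'[z]\pr\B[S]$. So $z\sqsubseteq^\f T$ by Lemma~\ref{lem:sharp}. But then a transition $(p_0,T_0)\go\sigma z$ can be removed by (I1), because of the transition $T_0\go\sigma T$ of $\B^\sharp$. This is a contradiction.
\end{proof}

An NBA is \emph{weak} if each strongly connected component is contained in $F$ or disjoint from it. A fair trace of a weak NBA eventually stays in $F$, so $\Lfin=\Lang$.

\begin{corollary}
If $\B$ is weak and $\Lang(\A)\subseteq\Lang(\B)$, then $(\A,\B)$ is provable.
\end{corollary}

This fails without $\A,\B$-pruning. Over $\{a,b\}$, let $\B$ have two initial states with $a$-loops, of which only the first is accepting. The second has a $b$-transition to an accepting state with loops on both letters. This automaton is weak and universal. However, $a^Mb^\omega\notin\Lang_M(\B)$ for all $M$, so $\U\not\pr\B$. The corollary also fails without weakness, since the true inclusion of $\U$ in $\B_2$ is not provable.

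\subsection{Complexity}

Consider a finite-word automaton with one counter, which each transition increments, resets or leaves unchanged. By Kirsten's theorem on limitedness \cite{Kir}, together with a universality check, it is decidable in PSPACE whether there is a bound such that every word has an accepting run with counter values below that bound. PSPACE-completeness of finitary inclusion appears in \cite{CF}. We derive it along the way.

\begin{theorem}\label{thm:pspace}
Deciding $\A\pr\B$, deciding $\A\sim\B$, and deciding whether $(\A,\B)$ is provable are PSPACE-complete. They remain hard when both automata are universal.
\end{theorem}

\begin{proof}
Remove the dead states of $\A$. For $\pr$ we check condition (c) of Lemma~\ref{lem:cut}. A counter automaton reads a sequence of transitions of $\A$ and guesses an initial trace of $\B$ on the same letters. It resets at the visits of $\B$ and increments at all other visits of $\A$. All its states are final. A separate component accepts, without counting, the inputs that are not initial traces of $\A$. Every finite initial trace of $\A$ extends to a fair one. So, by K\"onig's Lemma, a bound exists iff $\A\pr\B$. By Theorem~\ref{thm:red} this also decides $\sim$.

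For provability, enumerate the pairs $(p,S)$ of Lemma~\ref{lem:local} in polynomial space. Condition $(\ddagger)$ is itself a prompt inclusion. Take a new letter $\$$ and, on each side, a new accepting state $e$ with a $\$$-loop. The left automaton is $\A[p]$ with the transition $p\go{\$}e$. The right automaton is the union of:
\begin{itemize}
\item $\B[S]$, with $\$$-transitions to $e$ from all states;
\item a copy of $\B[S]$ in which all states accept, with $\$$-transitions to $e$ from the states outside $S$;
\item $\U$ over $\Sigma$.
\end{itemize}
The last two components take care of the words $v\$^\omega$ with $\delta(S,v)\not\subseteq S$ and of the words without $\$$.

Universality is PSPACE-hard for automata $\C$ over $\{1,2\}$ in which all states accept \cite{KRS}. Let $\B$ be the disjoint union of $\C$ and $\B_2$. If $\C$ is universal, then $\U\pr\B\pr\U$. Otherwise some finite word $u$ has no initial trace in $\C$, and $u\,2\,1\,2\,1^2\,2\,1^3\cdots\notin\Lfin(\B)$.
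\end{proof}

\begin{remark}
Consider fair multipebble simulation \cite{Ete} on complete automata, with no limit on the number of pebbles. Against a fair trace, Duplicator must ensure that every round is followed by one at which all her remaining pebbles have made a visit in between. Her winning positions form a cut relation. Conversely, the last claim of Lemma~\ref{lem:cut} gives her a strategy. So this relation is $\pr$, and it is in PSPACE. By contrast, multipebble simulation is EXPTIME-hard when the number of pebbles is part of the input \cite{KM}.
\end{remark}

\section{Extension: case splits}\label{sec:split}

\begin{definition}
For $X\subseteq Q$, the automaton $\Split(\A,X)$ has states $Q\times\{0,1,2,3\}$, initial states $I\times\{0,2\}$ and accepting states $F\times\{1,3\}$. Each transition $p\go\sigma q$ yields the following $\sigma$-transitions.
\begin{itemize}
\item From $(p,0)$ to $(q,1)$ if $p\in X$, and to $(q,0)$ otherwise.
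\item From $(p,1)$ to $(q,0)$ if $p\in F$, and to $(q,1)$ otherwise.
\item From $(p,2)$ to $(q,2)$.
\item From $(p,2)$ and from $(p,3)$ to $(q,3)$, if $q\notin X$.
\end{itemize}
\end{definition}

The \emph{positive half}, with flags $0,1$, accepts along the fair traces that meet $X$ infinitely often. The \emph{negative half}, with flags $2,3$, accepts along the other fair traces. So the language is unchanged. For infinite initial traces, the definition also gives these bounds.
\begin{enumerate}
\item[$(+)$] An $N$-prompt trace of the positive half projects to an $N$-prompt trace that meets $X$ in any $2N$ consecutive positions. An $N$-prompt trace that meets $X$ in any $N$ consecutive positions lifts to a $2N$-prompt trace of this half.
\item[$(-)$] An $N$-prompt trace of the negative half projects to an $N$-prompt trace that avoids $X$ from position $N$ on. Every such trace lifts to a $2N$-prompt trace of this half.
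\end{enumerate}

In transformations of one automaton we now allow splits and their inverses. In proofs of inclusion we allow splits of the left automaton. Both extensions are sound by Theorem~\ref{thm:sound}, since $\Lang(\A)\subseteq\Lang(\B)$ holds iff $\Delta(\A,\B)$ contains no ultimately periodic word.

\subsection{Upper bound}

We need the following property of Piterman's determinization. We label the root of the first Safra tree with $I$ and give the rejecting sink an odd priority.

\begin{theorem}[{\cite[Theorem 3.10, Claims 3.8 and 3.9]{Pit}}]\label{thm:pit}
For every NBA $\B$ with $n$ states there is a complete deterministic automaton $\D_\B$ whose states carry priorities in $\{0,\dots,2n-1\}$, and whose run on any word $w$ has two properties. If $w\in\Lang(\B)$, then the least priority that occurs infinitely often is even. If an even priority occurs at times $t_0<t_1<\cdots$ and no smaller one occurs after $t_0$, then $\B$ has an initial trace on $w$ with a visit in each $[t_j,t_{j+1}]$.
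\end{theorem}

Call a sequence of priorities \emph{$N$-regular} if, for some $c$, no priority below $c$ occurs from position $N$ on, and any $N$ consecutive positions contain a priority $\le c$. By Theorem~\ref{thm:pit},
\begin{equation}\label{eq:reg}
w\in\Lang(\B)\text{ and the run of $\D_\B$ on $w$ is $N$-regular}\quad\Longrightarrow\quad w\in\Lang_{3N}(\B).
\end{equation}

\begin{lemma}\label{lem:search}
Let the states of $\C$ carry priorities in $\{0,\dots,2^r-1\}$. Then $r$ splits turn $\C$ into an automaton $\C^*$ with two properties. Every initial $N$-prompt trace of $\C^*$ projects to an $N$-prompt trace with $2N$-regular priorities. Every initial $N$-prompt trace of $\C$ with $N$-regular priorities lifts to an initial $2^rN$-prompt trace of $\C^*$.
\end{lemma}

\begin{proof}
We find $c$ by binary search. Copies of a state inherit its priority. After $j$ splits, the automaton is a disjoint union of $2^j$ parts, one for each dyadic interval of length $2^{r-j}$. The next set $X$ contains, from the part for $[a,a+2d)$, the states of priority below $a+d$. The positive half of this part is assigned to $[a,a+d)$, and its negative half to $[a+d,a+2d)$.

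On the way to the part for $\{c\}$, negative halves are taken at thresholds $\le c$, and positive halves at thresholds $\ge c+1$. The threshold $c$ occurs unless $c=0$, and $c+1$ occurs unless $c+1=2^r$. Both claims now follow from $(+)$ and $(-)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\B$ have at most $n$ states, and let $r=\lceil\log_2n\rceil+1$.
\begin{enumerate}
\item If $\Lang(\A)\subseteq\Lang(\B)$, then $(\A,\B)$ is provable with $r$ splits.
\item If $\Lang(\A)=\Lang(\B)$ and $\A$ has at most $n$ states, then $\A$ can be transformed into $\B$ with $2r$ splits and $2r$ inverse splits.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The product $\A\times\D_\B$, with the acceptance of $\A$, covers $\A$ forwards. Lemma~\ref{lem:search} turns it into an automaton $\A^*$, and \eqref{eq:reg} gives $\Lang_N(\A^*)\subseteq\Lang_{6N}(\B)$. Now apply Theorem~\ref{thm:incl}.

(2) Let $\D=\D_\A\times\D_\B$. Apply Lemma~\ref{lem:search} to $\A\times\D$ once for each of the two priority functions, and call the result $\A^*$. Obtain $\B^*$ from $\B\times\D$ in the same way. Let $w\in\Lang_N(\A^*)$. Both priority sequences on $w$ are $2N$-regular, so $w\in\Lang_{6N}(\B)$ by \eqref{eq:reg}. The corresponding trace of $\B\times\D$ lifts to a $(4^r\cdot6N)$-prompt trace of $\B^*$. Hence $\A^*\pr\B^*$, and symmetrically $\B^*\pr\A^*$. By Theorem~\ref{thm:red}, $\A^*\sim\B^*$.
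\end{proof}

\subsection{Lower bound}

A split can at most halve the size of a flower, whatever steps have come before it.

\begin{lemma}\label{lem:flower}
Let $K$ be an $r$-flower with $r\ge2$ and $K\setminus\Lfin(\B_m)\subseteq\Lfin(\C)$. For every $X$, the set $K\cap\Lfin(\Split(\C,X))$ contains an $\lceil r/2\rceil$-flower.
\end{lemma}

\begin{proof}
Let $K=u\{v_1,\dots,v_r\}^\omega$. Call an infinite sequence over $\{1,\dots,i\}$ \emph{$i$-rich} if every finite sequence over this set is a factor of it. Suffixes of such sequences are $i$-rich too. If $i_0i_1\cdots$ is $r$-rich, then $uv_{i_0}v_{i_1}\cdots\notin\Lfin(\B_m)$. So this word has an initial $N$-prompt trace in $\C$ for some $N$.

Along traces of $\C$, keep a counter that is reset at visits and incremented at other positions. Form a finite graph on the pairs of a state and a counter value below $N$. It has an edge labelled $i$ for each trace on $v_i$ along which the counter stays below $N$. Our trace gives an infinite path in this graph, which ends up in a strongly connected subgraph $Z_r$. Every finite sequence over $\{1,\dots,r\}$ labels a path in $Z_r$.

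By K\"onig's Lemma, $Z_r$ has an infinite path with an $(r-1)$-rich label. Repeating the argument, we obtain strongly connected subgraphs $Z_r\supseteq\dots\supseteq Z_1$, where $Z_i$ uses exactly the labels $1,\dots,i$.

Fix a vertex $z$ of $Z_1$. It is reached on some word $u'\in u\{v_1,\dots,v_r\}^*$. For each $i$, choose a closed walk at $z$ in $Z_i$ that uses the label $i$. It is a loop of $\C$ whose word $v_i'$ has the same largest letter as $v_i$. The loop has a visit, since the counter returns to its value. At least $\lceil r/2\rceil$ of these loops meet $X$, or at least $\lceil r/2\rceil$ avoid it. By $(+)$ or $(-)$, the flower formed by $u'$ and the words of those loops lies in $\Lfin(\Split(\C,X))$. It also lies in $K$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every proof of the inclusion of $\U$ in the $(2m+1)$-state automaton $\B_m$ uses at least $\lceil\log_2m\rceil$ splits. So does every transformation of $\U$ into $\B_m$.
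\end{theorem}

\begin{proof}
Say that a pair $(\A,\B)$ has width $r$ if $K\setminus\Lfin(\B_m)\subseteq\Delta(\A,\B)$ for some $r$-flower $K$. The pair $(\U,\B_m)$ has width $m$. By Theorem~\ref{thm:sound}, steps other than splits preserve this property. By Lemma~\ref{lem:flower}, a split turns a pair of width $r\ge2$ into one of width $\lceil r/2\rceil$. After fewer than $\lceil\log_2m\rceil$ splits the pair still has some width $r\ge2$. Then $\Delta\ne\emptyset$, and no test succeeds.

For transformations, follow the largest flower contained in $\Lfin$ in the same way. Reduction steps and their inverses preserve $\Lfin$, and an inverse split can only enlarge it.
\end{proof}

\section{Conclusion and Future Work}

Used in both directions, the reduction rules of Definition~\ref{def:red} generate exactly mutual prompt inclusion, and the rules of Definition~\ref{def:proof} prove exactly the finitary inclusions. No amount of lookahead closes the remaining gap to B\"uchi inclusion, but logarithmically many case splits do.

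A split takes linear time, so it could be tried in a tool before an exponential method is invoked. How to choose the set $X$ well is an empirical question that we have not studied. We also leave open the power of the excluded relations that lie below fair trace inclusion, in particular delayed fixed-word simulation and the jumping quotients of \cite{Cle}.

\end{document}
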